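# When Does Process Independence Prove That One Process Causes Another?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the process independence statements of a partially observed system establish that one process is a direct or indirect cause of another. We work in Meek's framework, where these statements are assumed to match separation in a directed graph with arbitrary hidden vertices. If no two observed processes cause each other, a polynomial-time rule finds all such relationships, and $n(n-1)$ statements about the $n$ observed processes certify them. If feedback is allowed, even only within disjoint pairs, the problem is $\Pi_2^p$-complete, and certifying one causal relationship can require $2^{\Omega(n)}$ statements. Identifiable *direct* causes, in contrast, are always certified by $O(n^2)$ statements.

## 1 Introduction

Temporal data can show that the history of one process helps to predict another. When some processes are hidden, this does not show that the first process influences the second. Meek (2014) studied what can still be concluded, using an oracle for process independence and an asymmetric separation criterion. He gave sufficient conditions for concluding that $a$ is a cause of $b$, meaning that the causal graph has a directed path from $a$ to $b$. He named a sound and complete method as the eventual goal.

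Later work describes the graphs that fit an oracle edge by edge. Mogensen and Hansen (2020) showed that one of these graphs contains all the others, and characterized the edges common to all of them. But every one of the graphs might contain *some* path from $a$ to $b$ although they share no path. This paper asks when that happens and how much evidence it takes to know it.

The answer depends sharply on feedback. Here $n$ is the number of observed processes, and the input to each decision problem is one graph that fits the oracle.

| Conclusion | Feedback among observed processes | Decision problem | Statements in a certificate |
|---|---|---|---|
| direct cause, or non-cause | arbitrary | in NP | $O(n^2)$ |
| cause | none | in P | at most $n(n-1)$ |
| cause | within disjoint pairs | $\Pi_2^p$-complete | $2^{\Omega(n)}$ in the worst case |

The first row follows from the method of Mogensen and Hansen and is included for comparison. The other two rows are our results. In the second, the absence of feedback need not be known: the certificates also rule out competing explanations that have feedback.

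Section 2 sets up the separation criterion, and Section 3 proves the three rows. Section 4 draws consequences for causal discovery. Section 5 discusses related work and open questions.

## 2 Graphical Separation

A *graph* $\mathcal G$ has a set $V$ of $n$ observed processes as vertices, directed edges $u\to v$, and bidirected edges $u\leftrightarrow v$. A directed edge is an influence, possibly passing through hidden processes. A bidirected edge is a hidden common cause, and its ends are *siblings*. We write $u\rightleftarrows v$ for two opposite directed edges, and $u\ast\!\!\to v$ for an edge that is either $u\to v$ or $u\leftrightarrow v$.

Self-edges are allowed, and any vertex $v$ with a sibling also has the edge $v\leftrightarrow v$. These graphs are exactly the latent projections of directed graphs with hidden vertices. Projection preserves ancestry and separation among the observed vertices (Mogensen and Hansen 2020).

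The set $An(X)$ of ancestors of $X$ includes $X$. A set is *ancestral* if it contains all its ancestors. A *walk* has at least one edge and may repeat vertices and edges. It is *into* its final vertex if its last edge has an arrowhead there. An internal occurrence of a vertex is a *collider* if two arrowheads meet at it, and a *non-collider* otherwise. A walk is *open* given $C$ if all its colliders and none of its non-colliders are in $C$.

A *statement* is a triple $(y,C,t)$ with $y\notin C$. It is true, written $y\rightsquigarrow_C t$, if some walk from $y$ into $t$ is open given $C$. This is the negation of the $\mu$-separation of Mogensen and Hansen (2020). Two graphs on $V$ are *equivalent* if the same statements are true in both.

Meek's $\delta$\*separation, with his paths read as walks, uses only some of these statements. For $y,t\notin C$, his $\delta(y,C,t)$ is the negation of $y\rightsquigarrow_{C\cup\{t\}}t$ if $y\ne t$, and of $t\rightsquigarrow_C t$ if $y=t$. His separations between sets are conjunctions of these. The following lemma shows that both criteria give the same notion of equivalence.

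**Lemma 1.** *Let $y,t\notin C$ be distinct. Then $y\rightsquigarrow_C t$ if and only if one of the following holds:*

1. *$y\rightsquigarrow_{C\cup\{t\}}t$;*
2. *$t\rightsquigarrow_C t$ and $t\rightsquigarrow_{C\cup\{y\}}y$;*
3. *$t\rightsquigarrow_C t$, and some $c\in C$ has $y\rightsquigarrow_C c$ and $t\rightsquigarrow_C c$.*

**Proof:** On an open walk from $y$ into $t$, take the piece that ends at the first visit to $t$ and starts at the last earlier visit to $y$. If it is into $t$, we have (1). Otherwise the rest of the walk gives $t\rightsquigarrow_C t$. The piece is then directed from $t$ to $y$, giving (2), or has a collider, giving (3).

Conversely, each case gives a walk from $y$ to $t$ that is open given $C$. In (1) and (2), stop at the first visit to the added vertex, and reverse the walk in (2). In (3), join the two walks at $c$. If the result is not into $t$, append an open walk from $t$ into $t$. ∎

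Call a walk *weakly open* given $C$ if none of its non-colliders is in $C$. The next lemma is standard.

**Lemma 2.** *A statement $(y,C,t)$ is true if and only if some weakly open walk from $y$ into $t$ lies within $An(\{y,t\}\cup C)$.*

**Proof:** Every vertex of an open walk is an ancestor of a collider or an endpoint. Conversely, take a weakly open walk as described. If a collider outside $An(C)$ is an ancestor of $t$, take the first such collider and finish with a directed path from it to $t$. Any remaining collider outside $An(C)$ is an ancestor of $y$. Take the last one and replace the part before it by a reversed directed path to $y$. Finally, at each collider in $An(C)\setminus C$, insert a shortest directed path to $C$ and its reverse. ∎

A *collider walk* from $y$ into $t\neq y$ has the form $y\ast\!\!\to w_1\leftrightarrow\cdots\leftrightarrow w_j=t$ with all $w_i\ne y$. It is *inducing* if it lies in $An(y,t)$. The vertex $y$ is *$t$-unblockable* if $y\rightsquigarrow_C t$ for every $C\not\ni y$, and *$t$-blockable* otherwise. We will use three facts.

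- **(F1)** If $K$ is ancestral and contains $y\ne t$, then $y\rightsquigarrow_{K\setminus\{y\}}t$ if and only if $K$ contains a collider walk from $y$ into $t$.
- **(F2)** For $y\neq t$, the following are equivalent: $y$ is $t$-unblockable; $y\rightsquigarrow_{An(y,t)\setminus\{y\}}t$; there is an inducing walk from $y$ into $t$.
- **(F3)** Suppose $y\rightsquigarrow_C v$. Then $y\rightsquigarrow_C w$ if $v\to w$ and $v\notin C$, or if $v\leftrightarrow w$ and $v\in C$.

For (F1), cut an open walk at its last visit to $y$. Fact (F2), which is Meek's Lemma 6, follows from (F1) and Lemma 2. For (F3), append the edge.

## 3 Inferring the Causes of a Process

Meek's causal factorization and causal dependence assumptions together say that process independence coincides with separation. The oracle then determines the graph exactly up to equivalence.

Let $a\ne b$. We say that $a$ is a *cause* of $b$ if $a\in An(b)$, a *non-cause* otherwise, and a *direct cause* if $a\to b$. Such a relationship is *definite* in $\mathcal G$ if it holds in every graph equivalent to $\mathcal G$. A set $T$ of statements *certifies* it if it holds in every graph on $V$ that agrees with $\mathcal G$ on $T$. Two distinct vertices are *in feedback* if each is a cause of the other.

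### 3.1 Direct causes and non-causes

**Theorem 1** (Direct Causes)**.** *In every graph, $O(n^2)$ statements certify all definite direct causes and all definite non-causes. Both decision problems are in NP.*

**Proof:** We follow the greatest-element construction of Mogensen and Hansen (2020). A graph containing $u\to v$ obeys these rules for all $y,t$ and all $C\not\ni u$:

1. $u\rightsquigarrow_C v$;
2. if $y\rightsquigarrow_C u$, then $y\rightsquigarrow_C v$;
3. if $v\notin C$ and $u\rightsquigarrow_C t$, then $v\rightsquigarrow_C t$;
4. if $v\in C$, $y\rightsquigarrow_C v$ and $u\rightsquigarrow_C t$, then $y\rightsquigarrow_C t$.

A graph containing $u\leftrightarrow v$ obeys rule 1 for $C\not\ni u$ and rule 2 for $C\ni u$, in both orders of $u,v$. Let $\mathcal N\supseteq\mathcal G$ consist of all edges whose rules hold in $\mathcal G$.

An open walk in $\mathcal N$ from $y\notin C$ into $t$ gives a true statement of $\mathcal G$, by induction on its length. For one edge use rule 1. If a longer walk enters no internal vertex through an arrowhead, apply rule 3 to its first edge. Otherwise take the last internal vertex so entered, and apply rule 2 or 4 to the next edge.

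Our convention on self-edges holds in $\mathcal N$. To see this, let $u\leftrightarrow v$ be in $\mathcal N$ and $v\notin C$; we need $v\rightsquigarrow_C v$. If $u\in C$, use $v\leftrightarrow u\leftrightarrow v$. Otherwise $u\rightsquigarrow_C v$ in $\mathcal G$, so there $v$ has a sibling or a parent outside $C$, and either suffices. Hence $\mathcal N$ is a graph equivalent to $\mathcal G$.

For each edge outside $\mathcal N$, put into $T$ the at most three statements of a violated rule. Any graph agreeing with $\mathcal G$ on $T$ is a subgraph of $\mathcal N$, which certifies the definite non-causes. For each definite edge $u\to v$, some true statement becomes false when that edge is removed from $\mathcal N$. Add it to $T$. Such certificates can be checked in polynomial time, because evaluating a statement is a reachability problem. ∎

### 3.2 Absence of feedback

Define a graph $\mathcal M$ with the same self-edges as $\mathcal G$. For distinct $u,v$, include

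- $u\to v$ if $u$ is $v$-unblockable and $v$ is $u$-blockable;
- $u\leftrightarrow v$ if $u$ is $v$-unblockable and $v$ is $u$-unblockable.

By (F2), $\mathcal M$ can be computed from $\mathcal G$ in polynomial time.

**Theorem 2** (No Feedback)**.** *Suppose that no two vertices of $\mathcal G$ are in feedback. Then $a$ is a definite cause of $b$ if and only if $\mathcal M$ has a directed path from $a$ to $b$. One set of $n(n-1)$ statements certifies all definite causes.*

**Lemma 3.** *Under the hypothesis of Theorem 2, $\mathcal M$ has no feedback and is equivalent to $\mathcal G$.*

**Proof:** Consider an inducing walk from $u$ into $v$. If it begins with $u\to w$, then $w\notin An(u)$, so $w$ and $u$ are ancestors of $v$. Otherwise it is bidirected throughout, and its reverse is inducing too. It follows that $u\to v$ in $\mathcal M$ implies $u\in An_{\mathcal G}(v)$, so $\mathcal M$ has no feedback. It also follows that each edge $u\leftrightarrow v$ of $\mathcal M$ with $u\neq v$ comes from a bidirected inducing walk in $\mathcal G$.

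Form $\mathcal G^+$ from $\mathcal G\cup\mathcal M$ by adding $u\to v$ whenever $u$ is a $v$-unblockable cause of $v$. Ancestry is unchanged. In a weakly open walk, each new edge can be replaced by an inducing walk of $\mathcal G$ without turning an arrowhead into a tail. By Lemma 2, $\mathcal G^+$ is equivalent to $\mathcal G$.

Every edge of $\mathcal G^+$ outside $\mathcal M$ has the form $u\to v$ with $u\leftrightarrow v$ in $\mathcal M$. For a true statement, choose a shortest open walk in $\mathcal G^+$, and among those one with the fewest such edges. Suppose it uses one, $u\to v$. If this occurrence of $u$ is the start, or the other edge there has a tail at $u$, we could substitute $u\leftrightarrow v$. So the walk contains $x\ast\!\!\to u\to v$, read in one of the two directions.

Then $\mathcal G^+$ has an edge $x\ast\!\!\to v$ of the same type. If $x=u$, this is $u\to v$ or $u\leftrightarrow v$. If $x=v$, the first edge must be bidirected and we use $v\leftrightarrow v$. Otherwise $x\ast\!\!\to u\leftrightarrow v$ is inducing in $\mathcal G^+$, so the edge is present by construction. It shortens the walk, a contradiction. The walk therefore lies in $\mathcal M$. ∎

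**Lemma 4.** *Under the same hypothesis, let $T$ consist of the statements $(u,An_{\mathcal M}(u,v)\setminus\{u\},v)$ for $u\ne v$. If an arbitrary graph $\mathcal G'$ agrees with $\mathcal G$ on $T$, then $a\in An_{\mathcal G'}(c)$ for every edge $a\to c$ of $\mathcal M$.*

**Proof:** By Lemma 3 and (F2), the statement for $(u,v)$ is true exactly when $u$ is $v$-unblockable. Let $a\neq c$, and use induction on their distance in a fixed topological order of $\mathcal M$.

Put $K=An_{\mathcal M}(c)$. In $\mathcal G'$ there is a walk from $a$ into $c$ that is open given $K\setminus\{a\}$ and does not revisit $a$. Let $a,w_1,\dots,w_j=c$ be its visits to $K$. The segments between these visits have no colliders, so they are open given any subset of $K$.

The segment from $w_i$ to $w_{i+1}$ has arrowheads at both ends. Agreement on $T$ thus gives $w_i=w_{i+1}$ or $w_i\leftrightarrow w_{i+1}$ in $\mathcal M$. Likewise $a$ is $w_1$-unblockable, and an arrowhead at $a$ on the first segment would give $a\leftrightarrow w_1$ in $\mathcal M$.

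But $a\leftrightarrow w_1$ would complete an inducing walk from $c$ into $a$ in $\mathcal M$, whereas $c$ is $a$-blockable. Hence $a\to w_1$ is in $\mathcal M$, and the first segment is directed from $a$ to $w_1$. Every edge on a directed path from $w_1$ to $c$ in $\mathcal M$ spans a shorter distance than $a\to c$. By induction $w_1\in An_{\mathcal G'}(c)$, so $a\in An_{\mathcal G'}(c)$. ∎

**Proof of Theorem 2:** A definite cause is a cause in $\mathcal M$ by Lemma 3. Every cause in $\mathcal M$ is certified by $T$ by Lemma 4. ∎

### 3.3 Feedback within pairs

**Example 1.** In $a\rightleftarrows c\leftrightarrow b$, the vertex $a$ is $b$-unblockable and $b$ is $a$-blockable, yet $a$ is not a cause of $b$. One feedback pair is enough to break the rule of Theorem 2.

**Theorem 3** (Feedback in Pairs)**.**

(a) *Deciding whether $a$ is a definite cause of $b$ in a given graph is $\Pi_2^p$-complete.*

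(b) *For each $k\ge1$ there is a graph on $24k+15$ vertices with a definite cause that no set of fewer than $2^k$ statements certifies.*

*Both lower bounds hold for graphs in which each vertex is in feedback with at most one other vertex.*

Let $\varphi$ be a formula in disjunctive normal form over $x_1,\dots,x_m$, with nonempty terms, and fix $1\le k\le m$. Below, $\lambda$ ranges over all literals, $\ell$ over the literals of $x_1,\dots,x_k$, and $\tau$ over the terms. A set $L$ of literals of $x_1,\dots,x_k$ is *consistent* if it has no complementary pair. It *forces* $\varphi$ if every assignment making $L$ true satisfies $\varphi$.

We construct a graph $\mathcal G$. Its *core* consists of a vertex $s$ and the following pairs, each joined by $\rightleftarrows$.

- The *twin pairs* are $B=\{b,\bar b\}$, $R=\{r,\bar r\}$, $H_\lambda=\{h_\lambda,\bar h_\lambda\}$, $F_\ell=\{f_\ell,\bar f_\ell\}$, and $D_{\lambda\tau}=\{d_{\lambda\tau},\bar d_{\lambda\tau}\}$ for $\lambda\in\tau$. *Mirroring* swaps the two members of every twin pair.
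- The other pairs are $A=\{a,a'\}$ and $S_\ell=\{p_\ell,q_\ell\}$. Let $S=\bigcup_\ell S_\ell$. Put $a_\ell=a$ for positive $\ell$ and $a_\ell=a'$ for negative $\ell$.

The remaining directed edges of the core are:

- **(D1)** $s\to h_\lambda$ for both literals of $x_1$;
- **(D2)** all four edges from $D_{\lambda\tau}$ to $H_\lambda$, from $F_\ell$ to $H_{\neg\ell}$, and from $A$ to $R$;
- **(D3)** $a_\ell\to p_\ell$ and $p_\ell\to b$.

The bidirected edges are the following, together with the mirror images of (B1)–(B3):

- **(B1)** $h_\lambda\leftrightarrow h_{\lambda'}$ for literals of consecutive variables, and $h_\lambda\leftrightarrow r$ for both literals of $x_m$;
- **(B2)** $r\leftrightarrow d_{\lambda_1\tau}\leftrightarrow\cdots\leftrightarrow d_{\lambda_j\tau}\leftrightarrow b$ for each term $\tau=\lambda_1\wedge\cdots\wedge\lambda_j$;
- **(B3)** $r\leftrightarrow\bar b$ and $f_\ell\leftrightarrow b$;
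- **(B4)** $r\leftrightarrow q_\ell\leftrightarrow f_\ell$;
- **(B5)** $a_\ell\leftrightarrow b$, $p_\ell\leftrightarrow b$, $a_\ell\leftrightarrow p_\ell$, and $p_\ell\leftrightarrow p_{\ell'}$ whenever $\ell'\ne\neg\ell$.

Outside the core there is a vertex $o$, and a *guard* $g_v$ for each core vertex $v$. The guard has the edges $g_v\leftrightarrow v$, $o\to g_v$, and $p_\ell\to g_v$ for all $\ell$. Every vertex has both kinds of self-edge. The only feedback is within the listed pairs.

For consistent $L$, obtain $\mathcal G_L$ by deleting $a_\ell\to p_\ell$ for $\ell\in L$ and $p_\ell\to b$ for $\ell\notin L$. In $\mathcal G_L$, the vertex $a$ is not a cause of $b$.

The idea is that an explanation in which $a$ does not cause $b$ must choose a set $L$. A conditioning set can then challenge it with an assignment, by selecting pairs $H_\lambda$. The mirror images make all other challenges fail, and the guards restrict the explanations available.

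**Lemma 5.** *Let $L$ be consistent, and suppose $\mathcal G$ and $\mathcal G_L$ disagree on $(y,C,t)$. Let $\Lambda$ be the set of literals $\lambda$ such that $H_\lambda$ meets $Q=\{y,t\}\cup C$. Then*

1. *$\Lambda$ contains a literal of every variable;*
2. *$\Lambda$ contains no $\neg\ell$ with $\ell\in L$;*
3. *$\Lambda$ does not contain all the literals of any term.*

*In particular, if $L$ forces $\varphi$, then $\mathcal G_L$ is equivalent to $\mathcal G$.*

**Proof:** Since $\mathcal G_L\subseteq\mathcal G$, the statement is true in $\mathcal G$ and false in $\mathcal G_L$. Put $K=An_{\mathcal G_L}(Q)$, $K^+=An_{\mathcal G}(Q)$ and $W=K^+\setminus K$. The deleted edges have their tails in the ancestral set $A\cup S$, so $W\subseteq A\cup S$. Note that $H_\lambda\subseteq K$ exactly when $\lambda\in\Lambda$.

Take a weakly open walk from $y$ into $t$ within $K^+$. Replace each edge (D3) on it by the parallel edge (B5). This gives a weakly open walk $\omega$ of $\mathcal G_L$. By Lemma 2, no such walk lies within $K$, so $W\neq\emptyset$. A guard in $K$ would put $S$ in $K$, and also $A$, since some $\ell$ is outside $L$. Hence $K^+$ contains no guard.

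Also $R\subseteq K$ implies $A\subseteq K$. All edges of $\omega$ between $K$ and $W$ are therefore bidirected. Call a subwalk with both ends in $K$ and nonempty interior in $W$ an *excursion*. There are three cases.

*Case 1: $B\not\subseteq K$.* Then $S_\ell\subseteq K^+$ only if $S_\ell$ meets $Q$, so $W=A$. Consequently every $S_\ell\subseteq K$ has $\ell\in L$. Each excursion runs from some $p_\ell$ to some $p_{\ell'}$ with $\ell,\ell'\in L$. By consistency it can be replaced by the edge $p_\ell\leftrightarrow p_{\ell'}$. This moves $\omega$ inside $K$, a contradiction.

*Case 2: $B\subseteq K$ and $R\not\subseteq K$.* The ends $w,w'$ of an excursion are among $b$, $a$, $a'$, the $p_\ell$ and the $f_\ell$. Replacing each excursion by $w\leftrightarrow b\leftrightarrow w'$ again gives a contradiction.

*Case 3: $B\cup R\subseteq K$.* Let $\Delta$ and $\bar\Delta$ be the components of $b$ and $\bar b$ in the bidirected graph on $K$. We have $r\in\bar\Delta$, and all ends of excursions lie in $\Delta\cup\bar\Delta$. If $\Delta=\bar\Delta$, every excursion could be replaced by a bidirected walk in $K$. So $\Delta\ne\bar\Delta$.

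It follows that $K$ contains no whole path (B2), which gives (3). It also follows that $K$ never contains both $q_\ell$ and $f_\ell$. This gives (2), because $S_\ell\subseteq K$ for $\ell\in L$.

Suppose (1) fails. Say that a vertex *touches* a set if it has a child there in $\mathcal G_L$; every vertex is its own child. We claim that a vertex of $K$ touching one of $\Delta,\bar\Delta$ touches both.

A bidirected path in $K$ between twin vertices uses only twin vertices. Indeed, apart from themselves, $s$ and $o$ have no sibling in $K$, and each $q_\ell\in K$ has only $r$. The vertices $a,a',p_\ell$ attach to the rest only at $b$. So mirroring exchanges the twin vertices of $\Delta$ with those of $\bar\Delta$. The claim now follows for each kind of vertex:

- The children of a twin vertex form a union of twin pairs.
- Both vertices of $A$ have the children $\bar r\in\Delta$ and $r\in\bar\Delta$.
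- Both vertices of $S_\ell$ have the children $p_\ell\in\Delta$ and $q_\ell\in\bar\Delta$.
- The vertex $o$ touches neither set. Nor does $s$, since $K$ misses a whole layer of (B1).

Let $w$ be the start of the first excursion and $w'$ the end of the last. Let $v$ be the tail of the last directed edge of $\omega$ before the first excursion, or the start $y$ if there is none. Then $v\notin C$, and $v$ touches the component of $w$. By the claim it touches the component of $w'$.

Follow $\omega$ to this occurrence of $v$, step to a child in that component, continue along bidirected edges to $w'$, and finish along $\omega$. This walk is weakly open and lies in $K$, a contradiction. Thus (1) holds.

Finally, (1) lets us choose an assignment inside $\Lambda$. It makes $L$ true by (2) and falsifies $\varphi$ by (3). So a disagreement is impossible when $L$ forces $\varphi$. ∎

For the converse we must handle every equivalent graph, including those that are not subgraphs of $\mathcal G$.

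**Lemma 6.** *Let $\mathcal G'$ be equivalent to $\mathcal G$.*

(a) *Every core vertex $w$ has $An_{\mathcal G'}(w)\subseteq An_{\mathcal G}(w)$.*

(b) *If distinct core vertices $v,w$ are siblings in $\mathcal G'$, then $\mathcal G$ has a bidirected path between them within $An_{\mathcal G}(v,w)\cup A\cup S$.*

(c) *No $f_\ell$ has a sibling in $R$ in $\mathcal G'$.*

**Proof:** The set $U(y)=\{t:y\rightsquigarrow_\emptyset t\}$ is the same in both graphs. By (F3) it is closed under taking children in $\mathcal G'$. In $\mathcal G$ we see that $U(o)$ is the set of non-core vertices, and that

$$U(a)\cap\text{core}=A\cup S\cup B\cup R,\qquad U(f_\ell)\cap\text{core}=F_\ell\cup H_{\neg\ell}\cup S_\ell\cup B.$$

The second identity gives (c).

For (a), it suffices to show that an edge $v\to w$ of $\mathcal G'$ with $w$ in the core has $v\in An_{\mathcal G}(w)$. The set $U(o)$ shows that $v$ is in the core. The set $U(a)$ settles the case $v\in A$, and $U(a)\cap U(f_\ell)$ settles the case $v\in S_\ell$.

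In the remaining case, suppose $v\notin An_{\mathcal G}(w)$, and put $C=An_{\mathcal G}(w)\cup A\cup S\cup\{o\}$. Then $v\notin C$ and $g_v\rightsquigarrow_C v$, so (F3) in $\mathcal G'$ gives $g_v\rightsquigarrow_C w$. But in $\mathcal G$ the set $C\cup\{g_v\}$ is ancestral, and $g_v$ has no child or sibling in $C$. This contradicts (F1).

For (b), put $C=An_{\mathcal G}(v,w)\cup A\cup S\cup\{o\}$. Now $v\in C$, and (F3) again gives $g_v\rightsquigarrow_C w$. The collider walk that (F1) provides in $\mathcal G$ must begin with $g_v\leftrightarrow v$. Its remainder contains the required path. ∎

**Lemma 7.** *Let $\mathcal G'$ be equivalent to $\mathcal G$, with $a\notin An_{\mathcal G'}(b)$. Then $L=\{\ell:q_\ell\in An_{\mathcal G'}(b)\}$ is consistent and forces $\varphi$.*

**Proof:** *Consistency.* The vertex $p_\ell$ is $q_\ell$-unblockable. By Lemma 6(a), an inducing walk witnessing this in $\mathcal G'$ lies in $S_\ell\cup A$. By Lemma 6(b), $q_\ell$ has no sibling there except itself. Hence $p_\ell\to q_\ell$ is in $\mathcal G'$.

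Suppose $x_i,\neg x_i\in L$. Then $p=p_{x_i}$ and $p'=p_{\neg x_i}$ are ancestors of $b$ in $\mathcal G'$, so the set $C=An_{\mathcal G'}(p,p')\setminus\{p\}$ omits $a$. In $\mathcal G$, the walk

$$p\leftrightarrow a\to a'\leftrightarrow p'$$

is weakly open given $C$ and lies in $An_{\mathcal G}(p,p')$. Thus $p\rightsquigarrow_C p'$, and (F2) in $\mathcal G'$ shows that $p$ is $p'$-unblockable. However, within $An_{\mathcal G}(p,p')$ the bidirected component of $p'$ is $\{p',a'\}$, and $p$ has no child or sibling in it. This contradicts (F2) in $\mathcal G$.

*Forcing.* Suppose an assignment $\sigma\supseteq L$, viewed as a set of literals, falsifies $\varphi$. Put

$$K=An_{\mathcal G'}(b)\ \cup\ An_{\mathcal G}\Big(R\cup\bigcup_{\lambda\in\sigma}H_\lambda\Big).$$

By Lemma 6(a), $K$ is ancestral in $\mathcal G'$. The set $K^+=An_{\mathcal G}(K)$ consists of $s$, $A$, $S$, $B$, $R$, the pairs $H_\lambda$ and $D_{\lambda\tau}$ with $\lambda\in\sigma$, and the pairs $F_\ell$ with $\ell\notin\sigma$.

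Call $q_\ell$ *bad* if $\ell\notin\sigma$. No bad vertex is in $K$. Let $\Gamma$ be the bidirected component of $r$ in $\mathcal G$ restricted to $K^+$ minus the bad vertices. Every path (B2) and its mirror image is broken there. So $\Gamma$ consists of

- $r$, together with the $h_\lambda$ and $q_\ell$ whose literals are in $\sigma$;
- $\bar b$, together with the $\bar f_\ell$ in $K^+$;
- some vertices of the pairs $D_{\lambda\tau}$.

In particular, $b\notin\Gamma$.

On the other hand, for any $\ell\notin\sigma$, the set $K^+$ contains a collider walk

$$s\to h_\lambda\leftrightarrow\cdots\leftrightarrow r\leftrightarrow q_\ell\leftrightarrow f_\ell\leftrightarrow b$$

of $\mathcal G$. Lemma 2 gives $s\rightsquigarrow_{K\setminus\{s\}}b$. By (F1), $\mathcal G'$ has a collider walk $s\ast\!\!\to w_1\leftrightarrow\cdots\leftrightarrow w_j=b$ within $K$.

Since $s$ is $w_1$-unblockable, $\mathcal G$ has an inducing walk from $s$ into $w_1$. It begins with an edge $s\to h_\lambda$. Then $h_\lambda\in An_{\mathcal G}(w_1)$, so $w_1\in H_\lambda$. As $h_\lambda$ has no sibling but itself in $An_{\mathcal G}(H_\lambda)$, we get $w_1=h_\lambda\in\Gamma$.

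Hence $\mathcal G'$ has an edge $v\leftrightarrow w$ within $K$ with $v\in\Gamma$ and $w\notin\Gamma$. Lemma 6(b) gives a bidirected path between them in $\mathcal G$, within $J=An_{\mathcal G}(v,w)\cup A\cup S\subseteq K^+$. This path must pass through a bad $q_\ell$, so it contains $r$ and $f_\ell$.

One of $v,w$ therefore lies in $R$ and the other in $F_\ell\cup H_{\neg\ell}$. It follows that $b\notin J$. Then $q_\ell$ is the only other sibling of $f_\ell$ in $J$, so $f_\ell$ is an endpoint of the path. This contradicts Lemma 6(c). ∎

**Proof of Theorem 3:** (a) The vertex $a$ is a definite cause of $b$ if and only if, for every graph on $V$ in which it is not a cause, there exists a statement on which that graph and the input disagree. This is a $\Pi_2^p$ condition.

By Lemmas 5 and 7, $a$ fails to be a definite cause of $b$ in the constructed graph exactly when some consistent $L$ forces $\varphi$, that is, when

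$$\exists x_1\dots x_k\ \forall x_{k+1}\dots x_m\ \varphi .$$

Deciding this for $\varphi$ in disjunctive normal form is $\Sigma_2^p$-complete (Stockmeyer 1976; Wrathall 1976). The construction takes polynomial time.

(b) Let $m=k$, and let $\varphi$ have no terms, so that it is false. The core has $12k+7$ vertices, and $\mathcal G$ has $24k+15$. By Lemma 7, $a$ is a definite cause of $b$.

A certificate must distinguish $\mathcal G$ from $\mathcal G_L$ for each of the $2^k$ complete assignments $L$. By parts (1) and (2) of Lemma 5, a statement that does so has $\Lambda=L$. Each statement therefore excludes at most one of these graphs. ∎

## 4 Consequences for Causal Discovery

### 4.1 Process independence tests

Consider an algorithm that is sound for all graphs and sees only the oracle. When it announces that $a$ causes $b$, the statements it has queried must form a certificate. On the graph of Theorem 3(b), it therefore needs at least $2^k$ queries, even if it has guessed the correct graph in advance.

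Queries about sets do not help. Such a query asks whether all of a list of statements are false. If it distinguishes $\mathcal G$ from some $\mathcal G_L$, fix a statement on the list that is true in $\mathcal G$. Every $\mathcal G_L$ that the query excludes must falsify this statement, so there is only one.

### 4.2 Representations of equivalence classes

Meek asked for a representation of the causal features shared by an equivalence class. The *directed mixed equivalence graph* of Mogensen and Hansen (2020) is the graph $\mathcal N$ with the edges common to the whole class marked.

**Corollary 1.** *There are definite causes that follow from no chain of definite direct causes. Unless the polynomial hierarchy collapses, definite causes cannot be read in polynomial time from the directed mixed equivalence graph. The same holds for any representation computable from $\mathcal G$ in polynomial time with an NP oracle.*

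**Proof:** By Theorem 1, a chain of definite direct causes has a certificate of size $O(n^2)$. Theorem 3(b) excludes this for large $k$. An NP oracle decides whether an edge violates one of its rules, and whether deleting an edge from $\mathcal N$ changes a statement. So it suffices to compute the marked graph. Reading definite causes from any representation computed in this way would put a $\Pi_2^p$-complete problem in $\mathrm P^{\mathrm{NP}}$. ∎

## 5 Discussion

The framework, the notion of unblockability and the first sufficient conditions for causation in it are due to Meek (2014). He built on the $\delta$-separation of Didelez (2008) and the inducing paths of Verma and Pearl (1990). Mogensen, Malinsky and Hansen (2018) showed how to learn the equivalence class from an oracle. Our results concern the next step, from the class to its common ancestral relationships.

The rules in Theorem 1 are a version of the potential parent and potential sibling conditions of Mogensen and Hansen (2020). Adding edges along inducing walks, the first step of Lemma 3, also comes from that paper. The graph $\mathcal M$ resembles the ancestral graphs of Richardson and Spirtes (2002) and their dynamic version (Eichler 2010). Manten et al. (2024) recover ancestral information for acyclic, partially observed stochastic differential equations from a different kind of independence statement.

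The closest hardness result is that equivalence of two given graphs is coNP-complete (Mogensen 2023; see Mogensen and Hansen 2022 for a related class). The universal half of our construction adapts ideas from that reduction: layers that choose an assignment, and doubled paths for the terms. The new parts are the existential choice among equivalent graphs, the decoding of an arbitrary equivalent graph, and the restriction to feedback pairs. Lemma 3 also shows that the coNP-hardness needs feedback. Without it, two graphs with the same self-edges are equivalent exactly when they have the same unblockable pairs. For atemporal models with latent variables, complete identification was recently shown to be NP-hard when background knowledge is added [1]. Theorem 3 needs no background knowledge.

Our lower bounds are worst-case statements about the oracle. They do not limit methods that exploit a particular statistical model, and the hard graphs have vertices of high degree. Theorem 2 provides short certificates, but we do not claim that they can be found with few queries. Some questions remain.

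- Do exponentially large certificates occur in graphs of bounded degree?
- Can definite causes be found in polynomial time when the number of processes in feedback is bounded?
- Which definite causes can be certified with conditioning sets of bounded size?
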